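\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Lipschitz Generators for Multimodal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much probability a Lipschitz generator must place outside the modes of its target, and identifies the generators that place the least. For a Gaussian latent variable and finitely many point modes, with arbitrary positions and weights, the smallest off-support mass of an $L$-Lipschitz generator fitting the target is $(\M+o(1))/L$ as $L\to\infty$, where $\M$ is the maximal correlation between the target and a standard Gaussian vector. This value is attained exactly when the latent dimension is at least the affine dimension of the modes. Every sequence of generators attaining it converges, up to rotations, to the optimal transport map. Previously, the optimal latent geometry was known for two modes and for equidistant modes. The proof rests on a new inequality: among all generators of a given law, the optimal transport map minimizes the expected nuclear norm of the Jacobian. For piecewise constant maps, this extends the Gaussian multi-bubble theorem of Milman and Neeman, including uniqueness, to interfaces weighted by arbitrary Euclidean distances.
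\end{abstract}

\section{Introduction}

A \emph{push-forward generator} is a map $G:\R^n\to\R^d$ that turns a standard Gaussian vector $Z\sim\gamma_n$ into a sample $G(Z)$. Its law $G_\sharp\gamma_n$ is meant to approximate a target $\mu$. If $G$ is continuous and the support of $\mu$ is disconnected, then $G$ cannot visit several modes without also producing samples between them. Formally, the \emph{off-support mass}
\begin{equation}\label{alpha}
\alpha(G):=\gamma_n\big(\{z: G(z)\notin\operatorname{supp}(\mu)\}\big)
\end{equation}
is positive. The number $1-\alpha(G)$ is called the \emph{precision} of the generator \citep{sajjadi,tanielian}. Making $G$ steeper improves precision, but the Lipschitz constant is commonly constrained for the sake of stability. Two questions follow. What is the best precision of an $L$-Lipschitz generator that gives each mode its correct weight? And how should the latent space be divided among the modes?

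These questions concern generative adversarial networks, deterministic decoders and normalizing flows alike \citep{khayatkhoei,tanielian,salmona}. One line of work approaches them through the Gaussian isoperimetric inequality. \citet{tanielian} and \citet{salmona} obtained in this way lower bounds that are sharp for two modes, where the latent space should be cut by a hyperplane. This inequality treats one set at a time, so it does not capture the competition between many modes. \citet{issenhuth} went further by using the Gaussian multi-bubble theorem \citep{milman}. For $q\le n+1$ modes of equal weight, they placed the best off-support mass between quantities of order $\delta_{\min}\sqrt{\log q}/L$ and $\delta_{\max}\sqrt{\log q}/L$, where $\delta_{\min}$ and $\delta_{\max}$ are the smallest and largest distances between modes. They also singled out the Voronoi cells of a regular simplex as the best latent partition. However, the multi-bubble theorem charges all interfaces equally, which corresponds to equidistant modes. A second line of work allows arbitrary positions but restricts the latent space. \citet{stephanovitch} described optimal Lipschitz generators for the Wasserstein-1 loss when the latent variable is uniform on an interval, so that the problem becomes one of ordering the modes along a path.

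Thus, for a general configuration of modes and a multivariate latent space, neither the best precision nor the best partition was known. In this paper we find both, in the regime of large $L$. Define the \emph{maximal correlation} of a law $\nu$ on $\R^d$ with finite second moment as
\begin{equation}\label{Mdef}
\M(\nu):=\sup\big\{\E\ip{X}{Y}: X\sim\nu,\ Y\sim\gamma_d\big\}.
\end{equation}
We prove that if $\mu$ is finitely supported and $n$ is at least the affine dimension of its support, then
\[
L\cdot\inf_{G\ L\text{-Lipschitz}} d_{\mathrm{TV}}(G_\sharp\gamma_n,\mu)\xrightarrow[L\to+\infty]{}\M(\mu).
\]
The same limit holds for the best off-support mass, and the optimal generators converge to the optimal transport map up to rotations. Semi-discrete optimal transport has been used in practice to limit mode mixing \citep{an}. Our result shows that its latent partition is the only asymptotically optimal one, although no transport cost appears in the problem. The lower bound comes from an inequality valid for every Lipschitz generator, in every latent dimension:
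\[
\E\norm{\nabla G(Z)}_*\ \ge\ \M(G_\sharp\gamma_n).
\]

The closest works are those of \citet{issenhuth} and \citet{milman}. Compared with the former, we allow any number of modes at any positions, obtain the exact constant, and prove that the optimal geometry is unique. Compared with the latter, we weight each interface by the distance between the two modes that it separates; their theorem is the case of a regular simplex. Our method also differs from theirs, since it needs no regularity theory for minimizing partitions. It follows the semigroup and martingale arguments known for a single set \citep{bakry,eldan}. To handle many sets we use a concavity property, related to one recently found for spin glasses by \citet{chen}, which we derive from the Hodge--Riemann relations for polytopes.

\paragraph{Outline.} We proceed in three parts, and defer the proofs to the appendix.
\begin{enumerate}
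\item Section~\ref{sec:M} studies the maximal correlation, and states the Jacobian inequality and the weighted multi-bubble theorem.
\item Section~\ref{sec:gen} specifies the generative problem and states the main theorem, along with versions for extended modes and for the Wasserstein-1 loss.
\item Section~\ref{sec:ex} computes the optimum for some standard targets.
\end{enumerate}

\paragraph{Notations.} We write $\norm{\cdot}$ for the Euclidean norm, and $\norm{\cdot}_{\mathrm{op}}$ and $\norm{\cdot}_*$ for the largest singular value and the sum of the singular values of a matrix. The pseudo-inverse of $H$ is $H^+$, and $\one$ is the all-ones vector. The standard Gaussian measure $\gamma_n$ has density $\varphi_n$, and $Y,Z$ always denote standard Gaussian vectors. The Jacobian of $G$ is $\nabla G$. We denote the Wasserstein distances by $\W_1$ and $\W_2$, the total variation distance by $d_{\mathrm{TV}}(\nu,\mu):=\sup_A|\nu(A)-\mu(A)|$, and the Hausdorff measure by $\mathcal H^{n-1}$. The set of probability vectors in $\R^q$ is $\Sigma_q$, and $\Sigma_q^\circ$ is the subset with positive entries. Partitions are measurable and are identified up to null sets. Finally, $\mathcal O(r,n)$ is the set of $r\times n$ matrices $O$ with $OO^\top=I_r$.

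\section{Gaussian maximal correlation}\label{sec:M}

The functional \eqref{Mdef} is unchanged by translations and isometric embeddings, scales linearly under dilations, and vanishes only at Dirac masses. Gluing couplings and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{lip}
|\M(\nu)-\M(\nu')|\le\sqrt d\,\W_2(\nu,\nu').
\end{equation}
By Brenier's theorem \citep{brenier,villani}, there is an almost everywhere unique gradient of a convex function $T$ with $T_\sharp\gamma_d=\nu$, and it satisfies $\M(\nu)=\E\ip{T(Y)}{Y}$. This is the \emph{optimal transport map}.

\subsection{Finitely supported measures}

Let $x_1,\dots,x_q$ be points with Gram matrix $K$, and let $p\in\Sigma_q$. By Kantorovich duality,
\begin{equation}\label{dual}
\M(K,p):=\M\Big(\sum_i p_i\delta_{x_i}\Big)=\inf_{a\in\R^q}\big\{\Phi_K(a)-\ip ap\big\},
\qquad \Phi_K(a):=\E\max_i(\xi_i+a_i),
\end{equation}
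where $\xi\sim\mathcal N(0,K)$. This function is concave in $p$, and jointly continuous by \eqref{lip}. The infimum is attained when $p\in\Sigma_q^\circ$. If the points are distinct, then $\partial_i\Phi_K(a)$ is the Gaussian measure of the \emph{Laguerre cell}
\[
C_i:=\{y:\ip{x_i}{y}+a_i\ge\ip{x_j}{y}+a_j\text{ for all }j\}.
\]
In that case $a$ is optimal in \eqref{dual} exactly when the cells have masses $p$, and then $T=x_i$ on $C_i$. We call these the \emph{optimal cells} of $(x,p)$.

Suppose now that $K$ is positive definite and $p\in\Sigma_q^\circ$. Then $\Phi_K(a)$ is smooth in $(K,a)$. Its Hessian in $a$ has negative off-diagonal entries and zero row sums, so it is positive definite on $\one^\perp$. We denote by $H=H(K,p)$ this Hessian at an optimal $a$. By the implicit function theorem, $\M$ is smooth near $(K,p)$, and
\begin{equation}\label{hessp}
\nabla_p^2\M(K,p)=-H^+\quad\text{on }\one^\perp .
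\end{equation}
We also need to know how $\M$ depends on the Gram matrix.

\begin{proposition}\label{concave}
For every $p\in\Sigma_q^\circ$, the function $\M(\cdot,p)$ is concave on the positive semidefinite cone. If $K$ is positive definite and $H=H(K,p)$, then $\tr(HK)=\M(K,p)$, and every $K'\succeq0$ satisfies
\begin{equation}\label{tangent}
\M(K',p)\le\tfrac12\big(\M(K,p)+\tr(HK')\big).
\end{equation}
\end{proposition}

Using a matrix-valued Brascamp--Lieb inequality, \citet[Proposition 5.5]{chen} proved that the expected free energy of a Gaussian field is concave over covariances invariant under a transitive group. Proposition~\ref{concave} is a zero-temperature statement of the same kind, in which prescribed masses replace symmetry. It is only a tool here, and we include a proof because we need this exact form. Its role is to bound the first moments of a partition.

\begin{lemma}\label{moment}
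Let $(A_1,\dots,A_q)$ be a partition of $\R^n$ with Gaussian masses $p\in\Sigma_q^\circ$, and let $Q\in\R^{q\times n}$ have rows $\int_{A_i}z\dd\gamma_n(z)$. For every positive definite $K$,
\[
\tr\big(Q^\top H(K,p)^+Q\big)\le\M(K,p).
\]
\end{lemma}

For $q=2$, this is the classical fact that half-spaces have the longest first moment among sets of given Gaussian measure.

\subsection{Bounding the Jacobian of a generator}

For $g\in L^2(\gamma_n;\R^d)$, $w\in\R^n$ and $\sigma\in(0,1]$, let $\nu_{w,\sigma}$ be the law of $g(w+\sigma Z)$. We measure the spread of $g$ at scale $\sigma$ by
\[
R_g(\sigma):=\frac1\sigma\,\E_{w\sim\mathcal N(0,(1-\sigma^2)I_n)}\,\M(\nu_{w,\sigma}).
\]
In particular, $R_g(1)=\M(g_\sharp\gamma_n)$.

\begin{proposition}\label{mono}
The function $R_g$ is nonincreasing on $(0,1]$.
\end{proposition}

The proof applies It\^o's formula, and Lemma~\ref{moment} gives the sign of the drift. At small scales a Lipschitz map is nearly affine, and the maximal correlation of an affine image of $\gamma_n$ is a nuclear norm. This leads to our first theorem.

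\begin{theorem}\label{jacobian}
For all $n,d\ge1$ and every Lipschitz map $G:\R^n\to\R^d$,
\[
\E\norm{\nabla G(Z)}_*\ge\M(G_\sharp\gamma_n).
\]
Equality holds when $n=d$ and $G$ is the gradient of a convex function.
\end{theorem}

We next state the version for piecewise constant maps. Given a partition $A=(A_1,\dots,A_q)$ of $\R^n$ into sets of locally finite perimeter, with reduced boundaries $\partial^*A_i$, define its \emph{weighted Gaussian perimeter}
\[
\Per_x(A):=\sum_{i<j}\norm{x_i-x_j}\int_{\partial^*A_i\cap\partial^*A_j}\varphi_n\dd\mathcal H^{n-1}.
\]

\begin{theorem}\label{bubble}
Let $q\ge2$, let $x_1,\dots,x_q$ be distinct points that affinely span $\R^r$, and let $p\in\Sigma_q^\circ$. For every $n\ge1$ and every such partition $A$ of $\R^n$ with $\gamma_n(A_i)=p_i$,
\[
\Per_x(A)\ge\M\Big(\sum_ip_i\delta_{x_i}\Big).
\]
Equality holds if and only if $n\ge r$ and there is $O\in\mathcal O(r,n)$ such that $A_i=\{z:Oz\in C_i\}$ for all $i$, where the $C_i$ are the optimal cells of $(x,p)$.
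\end{theorem}

When the $x_i$ form a regular simplex, we recover the theorem of \citet{milman} with its uniqueness statement. In general, the number of cells may be arbitrarily larger than the dimension.

\section{Optimal generator}\label{sec:gen}

We now return to generative models and apply these inequalities to the off-support mass \eqref{alpha}.

\subsection{Setup}

The target and the latent dimension $n$ are fixed, and the Lipschitz constant $L$ tends to infinity along a sequence. We make the following assumptions.
\begin{description}
\item[(T)] The target is $\mu=\sum_{i=1}^qp_i\delta_{x_i}$, where $q\ge2$, $p\in\Sigma_q^\circ$, and the points $x_i\in\R^d$ are distinct.
\item[(G)] Each $G_L:\R^n\to\R^d$ is $L$-Lipschitz, and $(G_L)_\sharp\gamma_n$ converges weakly to $\mu$.
\end{description}
Assumption (T) covers every empirical measure with at least two atoms. Assumption (G) rules out gaining precision by dropping modes, and puts no restriction on the architecture. We denote by $r$ the dimension of the affine hull of $S:=\{x_1,\dots,x_q\}$. We identify this hull isometrically with $\R^r$, and let $T:\R^r\to S$ be the optimal transport map from $\gamma_r$ to $\mu$.

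We call a generator \emph{balanced} if $\gamma_n(G=x_i)=(1-\alpha(G))p_i$ for all $i$. Every generator satisfies $d_{\mathrm{TV}}(G_\sharp\gamma_n,\mu)\ge\alpha(G)$, and balanced generators achieve equality.

\subsection{Main theorem}

\begin{theorem}\label{main}
Suppose that Assumption (T) holds.
\begin{enumerate}
\item[(i)] Every sequence satisfying (G) has $\liminf_{L\to+\infty}L\,\alpha(G_L)\ge\M(\mu)$.
\item[(ii)] If $n\ge r$, there are balanced $L$-Lipschitz generators with
\[
\alpha(G_L)\le\frac{\M(\mu)}{L}+O\Big(\frac1{L^2}\Big).
\]
They can be taken to be gradients of convex functions of the first $r$ latent coordinates.
\item[(iii)] If a sequence satisfies (G) and $L\,\alpha(G_L)\to\M(\mu)$, then $n\ge r$ and
\[
\inf_{O\in\mathcal O(r,n)}\gamma_n\big(\{z:G_L(z)\ne T(Oz)\}\big)\xrightarrow[L\to+\infty]{}0.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give the limit for the total variation distance announced in the introduction. The theorem also identifies the useful latent dimension. Below $r$ the leading constant is strictly worse, and above $r$ it does not improve, however many modes there are. The generator in (ii) is explicit: it sends $C_i+x_i/L$ to $x_i$, for suitable Laguerre cells $C_i$, and interpolates across the gaps that these translations open.

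The result carries over to modes that are not points, with $\alpha(G)$ now denoting the mass sent outside their union.

\begin{corollary}\label{extended}
Let $S_1,\dots,S_q\subset\R^d$ be disjoint nonempty compact sets, and let $p\in\Sigma_q^\circ$. Consider sequences of $L$-Lipschitz generators such that $\gamma_n(G_L\in S_i)\to p_i$ for all $i$.
\begin{enumerate}
\item[(i)] If $y_1,\dots,y_q$ are distinct points of a Euclidean space with $\norm{y_i-y_j}\le\dist(S_i,S_j)$, then every such sequence has $\liminf L\,\alpha(G_L)\ge\M(\sum_ip_i\delta_{y_i})$.
\item[(ii)] If $x_i\in S_i$ and $n$ is at least the affine dimension of the $x_i$, then some such sequence has $\limsup L\,\alpha(G_L)\le\M(\sum_ip_i\delta_{x_i})$.
\end{enumerate}
\end{corollary}

If each $S_i$ lies within distance $\eta\min_{j\ne k}\norm{x_j-x_k}$ of $x_i$, where $\eta<1/2$, we may take $y_i=(1-2\eta)x_i$. The two bounds then agree up to the factor $1-2\eta$, whatever the number of modes.

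\subsection{Wasserstein-1 loss}

Under the loss $\W_1$, an off-support sample is charged according to its distance from the modes. Crossing from $x_i$ to $x_j$ then costs $\norm{x_i-x_j}^2/4$ instead of $\norm{x_i-x_j}$, as \citet{stephanovitch} found for a one-dimensional latent space. Theorem~\ref{bubble} applies when these costs are themselves Euclidean distances.
\begin{description}
\item[(W)] There are points $y_1,\dots,y_q$, affinely spanning some $\R^s$, such that $\norm{y_i-y_j}=\norm{x_i-x_j}^2/4$.
\end{description}
A small perturbation of the edge lengths of a regular simplex is again realized by a simplex. Hence (W) holds whenever the distances between the $x_i$ are sufficiently close to equal. For instance, it holds with probability tending to one for a fixed number of samples from $\gamma_d$, as $d\to\infty$.

\begin{theorem}\label{wgan}
Suppose that (T) and (W) hold and that $n\ge s$. Then
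\[
L\cdot\inf_{G\ L\text{-Lipschitz}}\W_1(G_\sharp\gamma_n,\mu)\xrightarrow[L\to+\infty]{}\M\Big(\sum_ip_i\delta_{y_i}\Big).
\]
\end{theorem}

The latent partition that attains this limit consists of the optimal cells of $(y,p)$.

\section{Examples}\label{sec:ex}

The constant $\M(\mu)$ is the value of the convex program \eqref{dual}. It has a closed form for the following targets, all taken with equal weights. We use that $\M$ is additive over product measures, since optimal transport maps can be taken coordinatewise.

\paragraph{Equidistant modes.} For a regular simplex with edge length $\delta$, we have $\M(\mu)=\frac{\delta}{\sqrt2}\E\max_{i\le q}Z_i\sim\delta\sqrt{\log q}$. This agrees with the order found by \citet{issenhuth}.

\paragraph{Planar grids.} Consider a $k\times k$ grid with spacing $\delta$, and let $t_j$ be the $j/k$-quantile of $\gamma_1$. Then
\[
\M(\mu)=2\delta\sum_{j=1}^{k-1}\varphi_1(t_j)\sim\delta\sqrt{q/\pi},\qquad q=k^2 .
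\]
The unavoidable off-support mass therefore has a leading constant of order $\sqrt q$, where the bound based on $\delta_{\min}$ gives $\sqrt{\log q}$. For the common benchmark with $25$ modes, $\M(\mu)\approx2.67\,\delta$. The optimal partition is a rectangular grid in two latent directions, even if many more directions are available.

\paragraph{Binary attributes.} For the uniform law on $\{0,\delta\}^r$, we have $\M(\mu)=\delta r/\sqrt{2\pi}$, and the optimal cells are orthants. By Theorem~\ref{main}(iii), maximal precision alone forces the $r$ attributes to be read, in the limit, from the signs of $r$ orthogonal linear forms of the latent vector.

\section{Conclusion}

For finitely many point modes and a latent space of sufficient dimension, Theorem~\ref{main} gives the exact first-order loss of precision caused by a Lipschitz constraint. It also shows that the optimal transport map is the only limit of optimal generators. The underlying Theorems~\ref{jacobian} and~\ref{bubble} hold in all dimensions and involve no asymptotics.

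Some questions remain. Our lower bound on the off-support mass is asymptotic in $L$, for a fixed target and latent dimension, and we give no rate for its remainder. When $n<r$, we show that the constant exceeds $\M(\mu)$ but do not compute it. Finally, extended modes and the Wasserstein-1 loss without (W) can produce non-Euclidean interface weights, for which we do not know the optimal partitions.

\appendix

\section{Proof of Proposition \ref{concave}}

The idea is to approximate $\Phi_K$, up to sign and normalization, by the volume of a polytope. We use the following case of the Hodge--Riemann relations. Recall that a polytope in $\R^m$ is \emph{simple} if every vertex lies on exactly $m$ facets.

\begin{theorem}[\citet{mcmullen,timorin}]\label{HR}
Let $m\ge4$, and let $\{y\in\R^m:\ip{v_\iota}{y}\le\omega_\iota\text{ for all }\iota\}$ be a simple polytope, with one inequality for each facet. As a function of the right-hand sides, its volume agrees near $\omega$ with a homogeneous polynomial $V$ of degree $m$. Let $\ell$ be the constant-coefficient operator $\sum_\iota\omega_\iota\partial_\iota$. If $\Omega$ is a homogeneous second-order operator with real constant coefficients and $\Omega\ell^{m-3}V=0$, then $\Omega^2\ell^{m-4}V\ge0$.
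\end{theorem}

We apply it in the following form. If $D$ is any homogeneous second-order operator with constant coefficients and $\eta$ is a vector, then
\begin{equation}\label{HR2}
\nabla^2V(\omega)\,\eta=-\nabla DV(\omega)
\quad\Longrightarrow\quad
D^2V(\omega)+\frac{m-3}{m-2}\ip{\eta}{\nabla DV(\omega)}\ge0 .
\end{equation}
To see this, take $\Omega=D+\ell\partial_\eta/(m-2)$, and recall that $\ell^eP=e!\,P(\omega)$ for a homogeneous polynomial $P$ of degree $e$. The linear form $\Omega\ell^{m-3}V$ has gradient $(m-3)!\,[\nabla DV(\omega)+\nabla^2V(\omega)\eta]=0$. Hence $\Omega^2\ell^{m-4}V=D\Omega\ell^{m-4}V$, which is $(m-4)!$ times the expression in \eqref{HR2}.

\paragraph{Step 1.} We reduce the proposition to a differential inequality. Fix a positive definite $K$ and a symmetric matrix $\Delta$, and put $D:=\sum_{i,j}\Delta_{ij}\partial_{a_i}\partial_{a_j}$. The heat equation gives $\partial_t\Phi_{K+t\Delta}=\frac12D\Phi_{K+t\Delta}$. Let $a$ be optimal for $(K,p)$, and set $h:=\nabla D\Phi_K(a)\in\one^\perp$. Differentiating the minimum in \eqref{dual} at $t=0$ yields
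\[
\frac{\mathrm d}{\mathrm dt}\M(K+t\Delta,p)=\frac12\tr(H\Delta),\qquad
\frac{\mathrm d^2}{\mathrm dt^2}\M(K+t\Delta,p)=\frac14\big(D^2\Phi_K(a)-h^\top H^+h\big).
\]
It suffices to prove that
\begin{equation}\label{goal}
D^2\Phi_K(a)\le h^\top H^+h .
\end{equation}
Indeed, concavity then holds on the positive definite cone, and on its closure by continuity. Since $\M(\cdot,p)$ is homogeneous of degree $1/2$, we have $\tr(HK)=\M(K,p)$, and \eqref{tangent} is the tangent inequality at $K$.

\paragraph{Step 2.} We approximate the Gaussian vector by a projection of a cube. Let $k$ be a multiple of $4$, and let $U^1,\dots,U^k$ be independent and uniform on $[-1,1]^q$. Define
\[
\xi^k:=K^{1/2}\sqrt{3/k}\,(U^1+\dots+U^k),\qquad \Phi^k(a):=\E\max_i(\xi^k_i+a_i).
\]
By the central limit theorem and uniform integrability, $\Phi^k\to\Phi_K$ pointwise.

The coordinates of $K^{-1/2}\xi^k$ are independent. The density of each is the fourfold convolution of a log-concave density with variance $1/4$. Such a density is unimodal and bounded by an absolute constant, so its total variation is bounded too. Therefore the derivatives of order at most four of the density of $\xi^k$ are measures whose total mass is bounded uniformly in $k$. Each $\partial_i\Phi^k$ is the convolution of this symmetric density with an indicator function. Hence the derivatives of $\Phi^k$ of orders one to five are uniformly bounded, and the Arzel\`a--Ascoli theorem gives $\Phi^k\to\Phi_K$ in $C^4_{\mathrm{loc}}$.

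It is thus enough to prove, for large $k$, that
\begin{equation}\label{goalk}
D^2\Phi^k(a)\le h_k^\top H_k^+h_k,\qquad H_k:=\nabla^2\Phi^k(a),\quad h_k:=\nabla D\Phi^k(a).
\end{equation}
Here $H_k\one=0$, and for large $k$ the matrix $H_k$ is positive definite on $\one^\perp$. By continuity, we only need \eqref{goalk} for a dense set of $a$ near the given point.

\paragraph{Step 3.} We construct the polytope. Put $N:=kq$, and write $\xi^k_i=\ip{b_i}{U}$ with $U$ uniform on $[-1,1]^N$. In dimension $m=N+1$, consider
\[
\big\{(u,t)\in\R^N\times\R:\ -s_j^-\le u_j\le s_j^+\ \text{ for all }j,\quad \ip{b_i}{u}+a_i\le t\le\tau\ \text{ for all }i\big\}.
\]
We work at $s^+=s^-=\one$, with $\tau$ larger than all values of the functions $\ip{b_i}{u}+a_i$ on the cube. For large $k$, each of these functions is the strict maximum somewhere in the cube, because the support of $\xi^k$ exhausts $\R^q$. So every inequality defines a facet.

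A vertex with $t=\tau$ lies on exactly $N+1$ facets. Any other vertex lies on $N-e$ facets coming from the cube, for some $e\ge0$. If it lay on more than $e+1$ of the hyperplanes $\ip{b_i}{u}+a_i=t$, then a linear system with more equations than unknowns would be solvable. This confines $a$ to one of finitely many proper affine subspaces. We take $a$ outside these subspaces, so that the polytope is simple.

Translations of the polytope form an $(N+1)$-dimensional space of parameter directions, along which $V$ is constant. It therefore suffices to solve the equation in \eqref{HR2} on a complementary space. We choose the one on which $a$ varies in $\one^\perp$, $\tau$ varies freely, and $s^+=s^-=:s$. There,
\[
2^{-N}V=\tau\prod_js_j-F(a,s),\qquad F(a,\one)=\Phi^k(a),
\]
where $F$ does not depend on $\tau$. At $s=\one$, the product has gradient $\one$ and Hessian $\one\one^\top-I$.

Write $\eta=(\eta_a,\eta_\tau,\eta_s)$. The $\tau$-component of the equation in \eqref{HR2} reads $\eta_s\perp\one$. The unknown $\eta_\tau$ appears only in the $s$-component, as $\eta_\tau\one$, and we choose it to satisfy the part of that component along $\one$. What remains is the system, restricted and projected to $\one^\perp\times\one^\perp$,
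\[
\begin{pmatrix}H_k&\nabla^2_{as}F\\ \nabla^2_{sa}F&\tau I+\nabla^2_{ss}F\end{pmatrix}
\begin{pmatrix}\eta_a\\ \eta_s\end{pmatrix}
=-\begin{pmatrix}h_k\\ \nabla_sDF\end{pmatrix}.
\]
It has a solution for large $\tau$, and $(\eta_a,\eta_s)\to(-H_k^+h_k,0)$ as $\tau\to+\infty$. Since $DV=-2^NDF$, inequality \eqref{HR2} becomes
\[
D^2\Phi^k(a)\le-\frac{m-3}{m-2}\big(\ip{\eta_a}{h_k}+\ip{\eta_s}{\nabla_sDF}\big)
\xrightarrow[\tau\to+\infty]{}\frac{m-3}{m-2}\,h_k^\top H_k^+h_k .
\]
This implies \eqref{goalk}, and hence \eqref{goal}. \qed

\section{Proofs of Lemma \ref{moment} and Proposition \ref{mono}}

\begin{proof}[Proof of Lemma \ref{moment}]
Let $B:=H^+Q$, with rows $b_1,\dots,b_q\in\R^n$, and put
\[
\kappa:=\tr(Q^\top H^+Q)=\tr(B^\top Q)=\tr(HBB^\top).
\]
The map equal to $b_i$ on $A_i$ couples $\gamma_n$ with $\sum_ip_i\delta_{b_i}$. Therefore \eqref{Mdef} and \eqref{tangent} give
\begin{equation}\label{chain}
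\kappa=\sum_i\int_{A_i}\ip{b_i}{z}\dd\gamma_n(z)\le\M(BB^\top,p)\le\tfrac12\big(\M(K,p)+\kappa\big),
\end{equation}
so that $\kappa\le\M(K,p)$.
\end{proof}

From now on, $A^{w,\sigma}$ denotes the partition with cells $(A_i-w)/\sigma$.

\begin{proof}[Proof of Proposition \ref{mono}]
First let $g=\sum_ix_i1_{A_i}$, where all cells have positive mass and the Gram matrix $K$ is positive definite. Let $(W_t)$ be a standard Brownian motion in $\R^n$. For $t<1$, denote by $p_t\in\Sigma_q^\circ$ and $Q_t$ the masses and first moments of $A^{W_t,\sqrt{1-t}}$. Since $(p_t)_i=\mathbb P(W_1\in A_i\mid W_t)$, the process $p_t$ is a martingale. Differentiating the Gaussian kernel shows that $\mathrm dp_t=(1-t)^{-1/2}Q_t\dd W_t$.

By It\^o's formula and \eqref{hessp}, the process $\M(K,p_t)/\sqrt{1-t}$ has drift
\[
\frac{\delta_t}{2(1-t)^{3/2}},\qquad\text{where}\quad
\delta_t:=\M(K,p_t)-\tr\big(Q_t^\top H(K,p_t)^+Q_t\big).
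\]
Lemma~\ref{moment} gives $0\le\delta_t\le\max_{p}\M(K,p)$. The process and its drift are thus bounded on compact subintervals of $[0,1)$, so its local martingale part is a martingale. Taking expectations,
\begin{equation}\label{deficit}
R_g(\sqrt{1-t})-R_g(1)=\int_0^t\frac{\E\,\delta_u}{2(1-u)^{3/2}}\dd u .
\end{equation}
This proves the claim for such $g$.

For an arbitrary finitely valued $g$, discard the null cells, replace $x_i$ by $(x_i,\sqrt\varepsilon e_i)\in\R^d\times\R^q$, and let $\varepsilon\to0$. Finally, \eqref{lip} implies
$|R_g(\sigma)-R_{g'}(\sigma)|\le\sigma^{-1}\sqrt d\,\norm{g-g'}_{L^2(\gamma_n)}$,
and finitely valued maps are dense in $L^2(\gamma_n;\R^d)$.
\end{proof}

\section{Proof of Theorem \ref{jacobian}}

For a $d\times n$ matrix $J$, the vector $JZ$ has the law of $(JJ^\top)^{1/2}Y$. The map $y\mapsto(JJ^\top)^{1/2}y$ is the gradient of a convex function, so this law has maximal correlation $\tr(JJ^\top)^{1/2}=\norm J_*$.

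Let $G$ be $L$-Lipschitz. The number $\M(\nu_{w,\sigma})/\sigma$ is the maximal correlation of the law of $(G(w+\sigma Z)-G(w))/\sigma$. This vector has norm at most $L\norm Z$. For almost every $w$, it converges in $L^2$ to $\nabla G(w)Z$ as $\sigma\to0$, by Rademacher's theorem and dominated convergence. By \eqref{lip}, $\M(\nu_{w,\sigma})/\sigma$ is at most $L\sqrt{nd}$ and converges almost everywhere to $\norm{\nabla G(w)}_*$. Since $\mathcal N(0,(1-\sigma^2)I_n)$ tends to $\gamma_n$ in total variation, Proposition~\ref{mono} yields
\[
\M(G_\sharp\gamma_n)=R_G(1)\le\lim_{\sigma\to0}R_G(\sigma)=\E\norm{\nabla G(Z)}_* .
\]
If $G$ is the gradient of a convex function, then $\norm{\nabla G}_*=\operatorname{div}G$ almost everywhere. Gaussian integration by parts then gives $\E\operatorname{div}G(Z)=\E\ip{G(Z)}{Z}=\M(G_\sharp\gamma_n)$. \qed

\section{Proof of Theorem \ref{bubble}}

Let $g=\sum_ix_i1_{A_i}$, and let $K$ be the Gram matrix of the $x_i$. By the structure theory of partitions of locally finite perimeter \citep[Section 4.4]{afp}, the distributional Jacobian of $g$ is the measure
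\begin{equation}\label{jump}
\nabla g=\sum_{i<j}(x_j-x_i)\,\mathbf n_{ij}^\top\ \mathcal H^{n-1}|_{\partial^*A_i\cap\partial^*A_j},
\end{equation}
where $\mathbf n_{ij}$ is the unit normal pointing from $A_i$ to $A_j$. Each matrix $(x_j-x_i)\mathbf n_{ij}^\top$ has rank one. Its nuclear and operator norms therefore both equal $\norm{x_i-x_j}$.

\paragraph{Step 1.} We prove the inequality. For $\rho\in(0,1)$, let $k_\rho(z,\cdot)$ be the density of $\mathcal N(\rho z,(1-\rho^2)I_n)$, and put $g_\rho(z):=\int k_\rho(z,y)g(y)\dd y$. This map is Lipschitz because $g$ is bounded. Its Jacobian at $z$ is $\rho$ times the integral of $k_\rho(z,\cdot)$ against \eqref{jump}. Since $\int k_\rho(z,y)\dd\gamma_n(z)=\varphi_n(y)$, we obtain $\E\norm{\nabla g_\rho(Z)}_*\le\Per_x(A)$. As $\rho\to1$, we have $g_\rho\to g$ in $L^2(\gamma_n)$. Theorem~\ref{jacobian} and \eqref{lip} then give $\M(K,p)\le\Per_x(A)$.

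For the optimal cells $C$, the normal is $\mathbf n_{ij}=(x_j-x_i)/\norm{x_j-x_i}$. Taking the trace in \eqref{jump} and integrating by parts, we find
\[
\Per_x(C)=\int\varphi_r\dd(\operatorname{div}T)=\E\ip{T(Y)}{Y}=\M(K,p).
\]
Pulling the cells back by $O\in\mathcal O(r,n)$ changes neither their masses nor their perimeter. It remains to prove that there are no other equality cases.

\paragraph{Step 2.} We show that equality passes to smaller scales. Fix $\sigma\in(0,1)$, and let $w\sim\mathcal N(0,(1-\sigma^2)I_n)$. A change of variables and Fubini's theorem give $\E_w\Per_x(A^{w,\sigma})=\sigma\Per_x(A)$. Applying Step~1 to each $A^{w,\sigma}$, and using Proposition~\ref{mono}, we get
\begin{equation}\label{sandwich}
\M(K,p)\le R_g(\sigma)\le\Per_x(A).
\end{equation}
In particular, if $A$ achieves equality in the theorem, then for almost every $w$ so does $A^{w,\sigma}$, with its own masses.

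\paragraph{Step 3.} We prove the following strict form of concavity.
\begin{quote}
\emph{Let $b_1,\dots,b_q$ have Gram matrix $K'$, and let $p'\in\Sigma_q^\circ$. If $\M(\cdot,p')$ is constant on the segment $[K,K']$, then $\norm{b_i-b_j}=\norm{x_i-x_j}$ for all $i,j$.}
\end{quote}
Put $u_i:=(x_i-x_1,b_i-b_1)/\sqrt2$ and $u_{ij}:=u_i-u_j$. Let $E$ be the linear span of the $u_i$. Define a symmetric operator $\Delta$ on $E$ by $\ip{\Delta u}{u}=\norm{u''}^2-\norm{u'}^2$ for $u=(u',u'')\in E$. We must show that $\Delta=0$.

For $|\theta|<1$, the operator $I+\theta\Delta$ is positive definite. The points $u_i^\theta:=(I+\theta\Delta)^{1/2}u_i$ are distinct, and
\[
\norm{u_i^\theta-u_j^\theta}^2=\tfrac{1-\theta}2\norm{x_i-x_j}^2+\tfrac{1+\theta}2\norm{b_i-b_j}^2 .
\]
If $K^\theta$ denotes their Gram matrix, the hypothesis says that $\M(K^\theta,p')$ does not depend on $\theta$.

Let $C$ now be the optimal cells of $(u,p')$ in $E$, with potential $\psi=\max_i(\ip{u_i}{\cdot}+a_i)$. Let $c_{ij}$ be the Gaussian surface area of $C_i\cap C_j$. By Step~1,
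\[
\M(K^\theta,p')\le\Per_{u^\theta}(C)=\sum_{i<j}c_{ij}\sqrt{\norm{u_{ij}}^2+\theta\ip{\Delta u_{ij}}{u_{ij}}},
\]
with equality at $\theta=0$. The right-hand side is concave in $\theta$ and has an interior minimum, so it is constant. No term can then be strictly concave, which means that
\begin{equation}\label{null}
\ip{\Delta u_{ij}}{u_{ij}}=0\quad\text{whenever }c_{ij}>0 .
\end{equation}

We draw two consequences. Fix $\sigma=1/2$. Let $p(w)$ be the masses of $C^{w,\sigma}$, and put $a_i(w):=(a_i+\ip{u_i}{w})/\sigma$. The cells of $C^{w,\sigma}$ are the Laguerre cells of the $u_i$ with weights $a(w)$, so $a(w)$ is optimal in \eqref{dual} for $(K^0,p(w))$.

First, $C$ achieves equality for each configuration $u^\theta$, and by \eqref{null} the weights of its interfaces do not depend on $\theta$. Step~2 therefore gives
\[
\M(K^\theta,p(w))=\M(K^0,p(w))\quad\text{for almost every }w .
\]
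Second, \eqref{jump} applied to $\nabla\psi$, together with \eqref{null}, shows that $\tr(\Delta\nabla^2\psi)=0$ as a distribution. By the heat equation,
\[
\Phi_{K^\theta}(a(w))=\sigma^{-1}\,\E\,\psi\big(w+\sigma(I+\theta\Delta)^{1/2}Y\big)
\]
does not depend on $\theta$.

Fix $\theta=1/2$. By these two facts, $a(w)$ is also optimal for $(K^\theta,p(w))$, for almost every $w$. The corresponding Laguerre cells must have masses $p(w)$. For the first cell, this reads
\[
\mathbb P\big(w+\sigma(I+\theta\Delta)^{1/2}Y\in C_1\big)=\mathbb P(w+\sigma Y\in C_1).
\]
Multiplying by $e^{\ip\zeta w}$ and integrating over $w\in E$, we obtain
\[
e^{\sigma^2\ip{(I+\theta\Delta)\zeta}{\zeta}/2}\int_{C_1}e^{\ip\zeta y}\dd y
=e^{\sigma^2\norm\zeta^2/2}\int_{C_1}e^{\ip\zeta y}\dd y .
\]
The polyhedron $C_1$ has nonempty interior. It contains no line, because the vectors $u_{1j}$ span $E$. The integral is thus positive and finite for $\zeta$ in a nonempty open set. On that set $\ip{\Delta\zeta}{\zeta}=0$, and so $\Delta=0$.

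\paragraph{Step 4.} We conclude. Suppose that $\Per_x(A)=\M(K,p)$. The points $x_i^\varepsilon:=(x_i,\sqrt\varepsilon e_i)$ have Gram matrix $K_\varepsilon:=K+\varepsilon I$. All interfaces of $A$ have finite Gaussian area, since the $x_i$ are distinct. Hence $\Per_{x^\varepsilon}(A)-\M(K_\varepsilon,p)\to0$ as $\varepsilon\to0$.

By \eqref{deficit} and \eqref{sandwich}, the nonnegative deficits $\delta_t^\varepsilon$ associated with $K_\varepsilon$ satisfy $\int_0^{1/2}\E\,\delta_t^\varepsilon\dd t\to0$. They are functions of $(t,W_t)$, so along a subsequence they tend to zero at almost every $(t,w)\in(0,1/2)\times\R^n$. Fix one such pair. Let $p'$ and $Q$ be the masses and first moments of $A':=A^{w,\sqrt{1-t}}$, and put $B_\varepsilon:=H(K_\varepsilon,p')^+Q$. Then
\[
\kappa_\varepsilon:=\tr(B_\varepsilon^\top Q)\le\M(K_\varepsilon,p'),\qquad \kappa_\varepsilon\to\M(K,p').
\]
Moreover, \eqref{tangent} gives, for all $\lambda\in[0,1]$,
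\begin{equation}\label{segment}
\M\big((1-\lambda)K_\varepsilon+\lambda B_\varepsilon B_\varepsilon^\top,p'\big)
\le\tfrac12\big((2-\lambda)\M(K_\varepsilon,p')+\lambda\kappa_\varepsilon\big)\le\M(K_\varepsilon,p').
\end{equation}
On matrices with columns in $\one^\perp$, the function $B\mapsto\M(BB^\top,p')$ is continuous, homogeneous of degree one, and positive away from zero. By \eqref{segment} with $\lambda=1$, the matrices $B_\varepsilon$ are therefore bounded. Let $B$ be a limit point, with rows $b_i\in\R^n$.

Passing to the limit in \eqref{segment} shows that $\M(\cdot,p')\le\M(K,p')$ on $[K,BB^\top]$. The first inequality of \eqref{chain} gives
\begin{equation}\label{last}
\M(K,p')=\tr(B^\top Q)\le\M(BB^\top,p').
\end{equation}
By concavity, $\M(\cdot,p')$ is constant on this segment. Step~3 shows that the $b_i$ are congruent to the $x_i$. Hence $n\ge r$ and $b_i=O^\top x_i+c$, for some $O\in\mathcal O(r,n)$ and $c\in\R^n$.

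Equality holds in \eqref{last}, so the map equal to $b_i$ on $A_i'$ attains the maximal correlation. By \eqref{dual}, $A'$ consists of the optimal cells of $(b,p')$. Undoing the translation and dilation, we find that $A_i=\{z:Oz\in C_i\}$ for some Laguerre cells $C_i$ of the points $x_i$. These cells have masses $p$, so they are the optimal cells of $(x,p)$. \qed

\section{Proofs of Theorem \ref{main} and Corollary \ref{extended}}\label{app:main}

We first record a standard compactness fact. Let $\mathsf N$ be a norm on matrices. Let $(h_L)$ be uniformly bounded Lipschitz maps on $\R^n$ such that $\E\,\mathsf N(\nabla h_L(Z))$ is bounded, and such that $(h_L)_\sharp\gamma_n$ converges weakly to $\sum_ip_i\delta_{v_i}$, with distinct $v_i$. Then a subsequence converges almost everywhere to a map $\sum_iv_i1_{A_i}$, where $A$ is a partition of locally finite perimeter with masses $p$. Along this subsequence,
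\begin{equation}\label{lsc}
\sum_{i<j}\int_{\partial^*A_i\cap\partial^*A_j}\mathsf N\big((v_j-v_i)\mathbf n_{ij}^\top\big)\varphi_n\dd\mathcal H^{n-1}
\le\liminf\E\,\mathsf N(\nabla h_L(Z)).
\end{equation}
Indeed, the sequence is bounded in $BV_{\mathrm{loc}}$, so a subsequence converges in $L^1_{\mathrm{loc}}$ and almost everywhere to some $h\in BV_{\mathrm{loc}}$ \citep[Theorem 3.23]{afp}. The law of $h$ is the weak limit, so $h$ has the stated form. Each $1_{A_i}$ is a Lipschitz function of $h$, and hence lies in $BV_{\mathrm{loc}}$. Finally, the weighted total variation of $h$ is the supremum of $\int\ip{h}{\operatorname{div}(\varphi_n\Xi)}$ over smooth, compactly supported fields $\Xi$ with values in the dual unit ball of $\mathsf N$. It is thus lower semicontinuous in $L^1_{\mathrm{loc}}$, and \eqref{lsc} follows from \eqref{jump}.

\paragraph{Step 1.} We prove (i) and (iii). Pass to a subsequence along which $L\,\alpha(G_L)$ tends to its lower limit, which we may assume finite. Let $h_L$ be the projection of $G_L$ onto the convex hull of $S$. This map is $L$-Lipschitz, and it agrees with $G_L$ outside a set of measure $\alpha(G_L)\to0$. Its Jacobian vanishes almost everywhere on each set $\{G_L=x_i\}$. Consequently,
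\[
\E\norm{\nabla h_L(Z)}_{\mathrm{op}}\le L\,\alpha(G_L).
\]
Applying \eqref{lsc} with the operator norm, and then Theorem~\ref{bubble}, we obtain a partition $A$ such that
\[
\M(\mu)\le\Per_x(A)\le\liminf L\,\alpha(G_L).
\]
This proves (i).

If $L\,\alpha(G_L)\to\M(\mu)$, the same argument applies to every subsequence and produces a partition that achieves equality. By Theorem~\ref{bubble}, $n\ge r$, and a further subsequence of $h_L$ converges almost everywhere to $T\circ O$ for some $O\in\mathcal O(r,n)$. The set $S$ is finite, and $G_L=h_L\in S$ with probability tending to one. Hence $\gamma_n(G_L\ne T\circ O)\to0$ along that subsequence, which proves (iii).

\paragraph{Step 2.} We prove (ii). Extra latent coordinates can be ignored, so let $n=r$. For $\theta\in\Sigma_q$, put $\psi:=\max_i(\ip{x_i}{\cdot}+\log\theta_i)$, with Laguerre cells $C_i(\theta)$. Consider its Moreau envelope
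\[
\psi_L(z):=\min_y\Big\{\psi(y)+\frac L2\norm{z-y}^2\Big\}.
\]
This function is convex, and its gradient $G_L$ is $L$-Lipschitz. Moreover, $G_L(z)=v$ if and only if $v\in\partial\psi(z-v/L)$. Thus $\{G_L=x_i\}=C_i(\theta)+x_i/L$ up to a null set.

Let $m_i(\theta)$ be the Gaussian measure of this set. Since ties between cells occur on null sets, $m_i$ is continuous on $\Sigma_q$. It vanishes when $\theta_i=0$, and $\sum_im_i>0$. The map $\theta\mapsto m(\theta)/\sum_im_i(\theta)$ is therefore a continuous self-map of $\Sigma_q$ that sends each face into itself. By the Knaster--Kuratowski--Mazurkiewicz lemma, such a map is onto. We choose $\theta$ with image $p$, which makes $G_L$ balanced.

Put $p_i':=\gamma_r(C_i(\theta))$ and $b:=\max_i\norm{x_i}$. Using $1-e^{-t}\le t$, we get
\[
\alpha(G_L)=\sum_i\int_{C_i(\theta)}\Big(1-e^{-\ip{x_i}{y}/L-\norm{x_i}^2/(2L^2)}\Big)\dd\gamma_r(y)
\le\frac{\M(K,p')}{L}+\frac{b^2}{2L^2}.
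\]
In particular, $\alpha(G_L)=O(1/L)$. Since $|p_i'-m_i|\le b/L$ and $m_i=(1-\alpha(G_L))p_i$, it follows that $p'=p+O(1/L)$. The concave function $\M(K,\cdot)$ is Lipschitz near $p\in\Sigma_q^\circ$, so $\M(K,p')=\M(\mu)+O(1/L)$. This proves (ii). \qed

\begin{proof}[Proof of Corollary \ref{extended}]
The map equal to $y_i$ on $S_i$ is $1$-Lipschitz. By Kirszbraun's theorem, it has a $1$-Lipschitz extension $F$ to $\R^d$. The generators $F\circ G_L$ satisfy (G) for the target $\sum_ip_i\delta_{y_i}$, and their off-support mass is at most $\alpha(G_L)$. Part (i) then follows from Theorem~\ref{main}(i). For part (ii), use the generators of Theorem~\ref{main}(ii) for the target $\sum_ip_i\delta_{x_i}$.
\end{proof}

\section{Proof of Theorem \ref{wgan}}

Write $\M_y:=\M(\sum_ip_i\delta_{y_i})$ and $d_{ij}:=\norm{x_i-x_j}$.

\paragraph{Step 1.} We prove the lower bound. We use the following special case of the extension theorem of \citet{wells}. If real numbers $c_i$ satisfy $|c_i-c_j|\le d_{ij}^2/4$, then there is $f:\R^d\to\R$ with $1$-Lipschitz gradient such that $f(x_i)=c_i$ and $\nabla f(x_i)=0$ for all $i$. Such a function satisfies $\norm{\nabla f}\le\dist(\cdot,S)$.

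By (W), the theorem applies to $c_i=\norm{y_i-y_k}$ for each $k$, and gives functions $f_k$. The map $F:=(f_1,\dots,f_q)$ then satisfies $\norm{F(x_i)-F(x_j)}_\infty=\norm{y_i-y_j}$.

Consider $L$-Lipschitz generators along a sequence for which $L\,\W_1((G_L)_\sharp\gamma_n,\mu)$ has a finite limit. Projecting onto the convex hull of $S$ increases neither the loss nor the Lipschitz constant, so we may assume that the generators are uniformly bounded. Let $\mathsf N$ be the largest Euclidean norm of a row. Then
\[
\E\,\mathsf N\big(\nabla(F\circ G_L)(Z)\big)\le L\,\E\dist(G_L(Z),S)\le L\,\W_1((G_L)_\sharp\gamma_n,\mu).
\]
Apply \eqref{lsc} to $h_L=F\circ G_L$. Its left-hand side is $\Per_y(A)$, which is at least $\M_y$ by Theorem~\ref{bubble}.

\paragraph{Step 2.} We construct the generators. We may take $n=s$. Let $\ell_i:=\ip{y_i}{\cdot}+a_i$ define the optimal cells $C_i$ of $(y,p)$, and put $t_{ij}:=(\ell_i-\ell_j)/\norm{y_i-y_j}$. Define the $L$-Lipschitz maps
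\[
G_{ij}:=\frac{x_i+x_j}2+\frac{x_i-x_j}{d_{ij}}\max\Big\{-\frac{d_{ij}}2,\ \min\Big\{Lt_{ij},\frac{d_{ij}}2\Big\}\Big\}=G_{ji}.
\]
Let $\delta:=\max_{i,j}d_{ij}$ and $c:=\delta\max_{i,j}\norm{y_i-y_j}$. Note that $G_{ij}=x_i$ wherever $\ell_i-\ell_j\ge c/L$.

Let $\Gamma$ be the set of points at which at most two indices satisfy $\ell_k>\max_i\ell_i-2c/L$. We claim that its complement has measure $O(L^{-2})$. If $y_i,y_j,y_k$ are affinely independent, a near tie between $\ell_i,\ell_j,\ell_k$ confines the point to two transversal slabs of width $O(1/L)$. If instead $y_j=\lambda y_i+(1-\lambda)y_k$ with $\lambda\in(0,1)$, then $\ell_j-\lambda\ell_i-(1-\lambda)\ell_k$ is a constant. It is positive because $C_j$ has positive measure, so no near tie occurs for large $L$.

For $z\in\Gamma$, set $G(z):=G_{ij}(z)$, where $\ell_i(z)\ge\ell_j(z)$ are the two largest values, with ties broken by index. We check that $G$ is $L$-Lipschitz on $\Gamma$. The bound is immediate for points at distance at least $\delta/L$. If $z'\in\Gamma$ is closer than this to $z$, then $\ell_k(z')\le\ell_i(z')-c/L$ for all $k\notin\{i,j\}$. The leading index at $z'$ is therefore $i$ or $j$. Either the other one comes second, or the leading index is ahead of all others by at least $c/L$. In both cases $G(z')=G_{ij}(z')$, which gives the bound. We extend $G$ to $\R^s$ by Kirszbraun's theorem, and project it onto the convex hull of $S$.

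\paragraph{Step 3.} We evaluate the loss. Coupling $G(z)$ with $x_i$ for $z\in C_i$ gives
\[
\W_1(G_\sharp\gamma_s,\mu)\le\sum_{i\ne j}\int_{C_i}\Big(\frac{d_{ij}}2-Lt_{ij}\Big)_+\dd\gamma_s+O(L^{-2}).
\]
Let $c_{ij}$ be the Gaussian surface area of $C_i\cap C_j=C_i\cap\{t_{ij}=0\}$. Since $C_i$ is closed, the Gaussian area of the slice $C_i\cap\{t_{ij}=t\}$ has upper limit at most $c_{ij}$ as $t\downarrow0$. Integrating over slices, we conclude that
\[
\limsup_{L\to+\infty}L\,\W_1(G_\sharp\gamma_s,\mu)\le\sum_{i\ne j}c_{ij}\frac{d_{ij}^2}8
=\sum_{i<j}c_{ij}\norm{y_i-y_j}=\Per_y(C)=\M_y .
\]
Together with Step~1, this proves the theorem. \qed

\end{document}
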